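# Linear independent component analysis in Wasserstein space without orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Moosmüller and Wang proposed a model of independent component analysis (ICA) in which the sources parametrize probability measures almost isometrically, and the measures are pushed forward by an orthogonal matrix. For vector data, orthogonality is achieved by whitening. For measures this reduction fails, and a general matrix distorts Wasserstein distances nonlinearly. We prove that, in the isometric case, sources supported on intervals are nevertheless identifiable under every invertible mixing, up to the classical ambiguities. For bounded sources and isometry defect $\eta$, we recover the sources by convex programs with error $O(\sqrt\eta)$ plus a sampling term. The constant is independent of the ambient dimension, and the measures need no regularity. The exponent $1/2$ is optimal, whereas orthogonal mixing allows the exponent $1$. The proofs rest on a rigidity theorem for families of measures that are flat for two different inner products.

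## 1 Introduction

Independent component analysis recovers independent sources $S$ from observations of $AS$, where $A$ is an unknown invertible matrix. This is possible up to order and sign when at most one source is Gaussian [3]. Many methods, including spectral ICA [15], take $A$ to be orthogonal. This is harmless because the data can be whitened first.

Li, Moosmüller and Wang [13] carried ICA over to data whose instances are probability measures or point-clouds. They observe $A_\sharp\mathcal E(S)$, where $\mathcal E$ is an unknown almost isometric map into Wasserstein space and $A$ is orthogonal. Distances between observations then approximate distances between sources, so the spectral method applies.

We ask whether orthogonality is still harmless: *can the sources be recovered when $A$ is merely invertible?* The question arises whenever the coordinates of the clouds have unknown units or leak into one another. A non-orthogonal matrix changes which couplings are optimal. The resulting distortion is nonlinear, and whitening does not remove it (Example 1). The problem therefore resembles nonlinear ICA, which is in general not identifiable [8].

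The closest work beyond [13] is [18], which extends the local Mahalanobis method of [16] to push-forwards by diffeomorphisms. It recovers short distances approximately. To do so it needs a third-order expansion of the transport maps and, around each observation, a batch of neighbors sampled almost isotropically in parameter space. We assume neither. Ground metric learning [5] and inverse optimal transport [6, 14] estimate a cost from labels or observed couplings, which are unavailable here. The papers [9, 12] use Wasserstein distances as contrasts for ICA of vector data.

We answer the question with three results.

- In the isometric case, the sources are identifiable exactly as in Euclidean ICA (Theorem 1).
- For measures with positive density, we find all mixing matrices compatible with the data (Theorem 2).
- For bounded sources in the almost isometric case, we give a recovery procedure with the optimal dependence on the defect (Theorem 3 and Example 5).

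The geometric reason is that two Wasserstein geodesics with the same endpoints, taken for two different inner products, cross at most once unless they coincide. Independence makes the support of $S$ a box, whose edges supply such geodesics. The use of corners of the support is familiar from bounded component analysis [4].

Section 2 fixes notation. Section 3 contains the model and the main results, and Section 4 gives examples, including those showing sharpness. The geometric statements are proved in the Appendix.

## 2 Preliminaries

### 2.1 Linear ICA

A *source vector* is a random vector $S\in\mathbb R^k$ with independent components of mean zero and variance one. We use Comon's theorem [3, Theorem 11]: if $U$ is orthogonal, $S$ and $U^TS$ are source vectors, and at most one component of $S$ is Gaussian, then $U$ is a signed permutation matrix.

### 2.2 Optimal transport for a general inner product

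Let $\mathcal P_2(\mathbb R^n)$ be the set of probability measures with finite second moment. For a positive definite matrix $P$, put $|x|_P^2=x^TPx$, $\|X\|_P^2=\mathbb E|X|_P^2$, and
$$W_P(\alpha,\gamma)=\min\{\|X-Y\|_P: X\sim\alpha,\ Y\sim\gamma\}.$$
A minimizing pair is called *$P$-optimal*. For $P=I$ we write $\|X\|$ and $W_2$. A random vector inside $W_P$ stands for its law. All the metrics $W_P$ are bi-Lipschitz equivalent, and for invertible $B$,
$$W_2(B_\sharp\alpha,B_\sharp\gamma)=W_{B^TB}(\alpha,\gamma).\tag{1}$$

A pair $(X,Y)$ is $P$-optimal if and only if $(X,PY)$ is $I$-optimal. Adding constants to $X$ or $Y$ preserves optimality, so translations are optimal for every $P$. If $(X_0,X_1)$ is $P$-optimal, the laws of $(1-t)X_0+tX_1$ form a constant-speed $W_P$-geodesic. We also use the gluing lemma, Brenier's theorem, and the equivalence of optimality with cyclical monotonicity; see [1, 17].

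An *affine family* is a family $X_\omega=X_0+M\omega$, $\omega\in\mathbb R^k$, where the vector $X_0$ and the $n\times k$ matrix $M$ are random and square integrable.

## 3 Linear ICA in Wasserstein space with invertible mixing

An *$\eta$-model* is a triple $(A,\mathcal E,S)$ of the following kind. The matrix $A\in\mathbb R^{n\times n}$ is invertible. The support of each component of the source vector $S\in\mathbb R^k$ is an interval, possibly unbounded, and $K$ denotes the product of these intervals. The map $\mathcal E:\Omega\to\mathcal P_2(\mathbb R^n)$ is defined on an open set $\Omega\supseteq K$ and satisfies the hypothesis of [13]:
$$\big|W_2^2(\mathcal E(\omega),\mathcal E(\kappa))-|\omega-\kappa|^2\big|\le\eta,\qquad\omega,\kappa\in\Omega.\tag{2}$$
One observes the random measure $A_\sharp\mathcal E(S)$. All three ingredients are unknown, and $k$ may differ from $n$.

**Example 1** Let $(Z_1,Z_2)$ be a centered Gaussian vector with unit variances and correlation $\varrho\in(-1,1)$. For $c>0$ and $\omega\in(-c,\infty)^2$, put $a=(c,c)+\omega$, and let $\mathcal E(\omega)$ be the law of $(a_1Z_1,a_2Z_2)$. This family of dilations is isometric, as in [7], and its means carry no information.

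Suppose $\varrho=0$, and let $A^TA$ have unit diagonal and off-diagonal entry $r\neq0$. The formula for $W_2$ between Gaussians gives the squared observed distance
$$|a|^2+|b|^2-2\sqrt{\langle a,b\rangle^2+r^2(a_1b_2-a_2b_1)^2},$$
which is not a function of $a-b$.

Suppose instead that $\varrho\ne0$ and $A=I$. The eigenspaces of the pooled covariance are the two diagonals. By Theorem 2 below, the whitened data do not come from any $0$-model with orthogonal mixing. Whitening thus destroys an isometry that was present.

**Theorem 1** *Let $(A,\mathcal E,S)$ and $(A',\mathcal E',S')$ be $0$-models whose observations have the same law. Then they have the same number of sources, and there is an orthogonal matrix $U$ such that $US'\sim S$ and*
$$A'_\sharp\mathcal E'(y)=A_\sharp\mathcal E(Uy)\qquad\text{for all }y\in K'.$$
*If at most one component of $S$ is Gaussian, then $U$ is a signed permutation matrix.*

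*Proof* Put $B=A'^{-1}A$, $G=B^TB$ and $\mathcal F=(B^{-1})_\sharp\mathcal E'$. By (1), $\mathcal F$ is isometric for $W_G$. The random measures $\mathcal E(S)$ and $\mathcal F(S')$ have the same law. Its support is both $\mathcal E(K)$ and $\mathcal F(K')$, since these sets are complete and hence closed.

By Proposition 1 in the Appendix, $\Psi=\mathcal E^{-1}\circ\mathcal F$ is an affine bijection $K'\to K$. Now $\Psi(S')\sim S$, and both source vectors have mean zero and identity covariance. Hence $\Psi(y)=Uy$ with $U$ orthogonal. The last claim is Comon's theorem. □

We turn to the mixing matrix. A map $T:\mathbb R^n\to\mathbb R^n$ *splits* along an orthogonal decomposition $\mathbb R^n=\bigoplus_lV_l$ if $T(\sum_l x_l)=\sum_l T^l(x_l)$ almost everywhere, for some maps $T^l:V_l\to V_l$.

**Theorem 2** *Let $(A,\mathcal E,S)$ be a $0$-model in which $\mathcal E(0)$ has a density that is positive almost everywhere. Let $T_\omega$ be the optimal map from $\mathcal E(0)$ to $\mathcal E(\omega)$. An invertible matrix $A'$ belongs to a $0$-model with the same law of observations if and only if $G=(A'^{-1}A)^T(A'^{-1}A)$ satisfies, for all $\omega\in K$:*

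1. *$T_\omega$ splits along the eigenspaces of $G$;*
2. *$\int|T_\omega(x)-x|_G^2\,d\mathcal E(0)(x)=|\omega|^2$.*

*In particular, if no nontrivial decomposition splits all the $T_\omega$, then $A$ is determined up to an orthogonal factor on the right.*

*Proof* Suppose that such a model exists. By Proposition 1, Theorem 1 and the uniqueness in Brenier's theorem, $T_\omega$ is also $G$-optimal, with cost $|\omega|^2$. This gives condition 2. Moreover, $T_\omega=\nabla\phi$ and $GT_\omega=\nabla\chi$ almost everywhere, for finite convex functions $\phi,\chi$ on $\mathbb R^n$. So $GD^2\phi$ is symmetric in the sense of distributions. In an eigenbasis of $G$ this reads $(g_i-g_l)\partial_i\partial_l\phi=0$, which gives condition 1.

Conversely, assume both conditions and let $X\sim\mathcal E(0)$. By Lemma 1, $T_\omega(X)$ is affine in $\omega\in\Omega$, and all pairs $(T_\omega(X),T_\kappa(X))$ are $I$-optimal. Since $K$ has interior points, condition 1 extends to $\Omega$, and $\|T_\omega(X)-T_\kappa(X)\|_G=|\omega-\kappa|$.

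The points $(T_\omega x,T_\kappa x)$ form a cyclically monotone set as $x$ ranges over a set of full measure. By Fubini's theorem, that set has full measure in some translate of each eigenspace $V_l$. Along this translate the other blocks are constant. Hence the $l$-th block of the coupling is cyclically monotone, and so it is optimal between its marginals.

The $G$-cost is a positive combination of the block costs, so the whole coupling is $G$-optimal. By (1), $(A',(A'^{-1}A)_\sharp\mathcal E,S)$ is a $0$-model, and it has the same observations.

Finally, if there is no splitting, condition 1 makes $G$ scalar, and condition 2 gives $G=I$. □

For the almost isometric case, fix $\Lambda\ge1$. We call an $\eta$-model *$\Lambda$-bounded* if:

- the side lengths of $K$ lie in $[1/\Lambda,\Lambda]$;
- $\Omega$ contains all points within distance $1/\Lambda$ of $K$;
- the operator norms of $A$ and $A^{-1}$ are at most $\Lambda$;
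- the second moments of $\mathcal E(\omega)$, $\omega\in K$, are at most $\Lambda$.

The data are measures $\beta_j$, $j\in J$, with
$$W_2(\beta_j,A_\sharp\mathcal E(\omega_j))\le\delta,\qquad\text{where the }\omega_j\in K\text{ are }\delta\text{-dense in }K.\tag{3}$$
Thus $\delta$ accounts both for finitely many clouds and for finitely many points per cloud.

Let $Q=[0,1]^k$ and $\mathcal C=\{P:\Lambda^{-2}I\preceq P\preceq\Lambda^2I\}$. An *$\varepsilon$-fit* of the data consists of $P\in\mathcal C$, an affine family $(Y_y)$, and $\varepsilon$-dense points $y_j\in Q$ such that, for all $i,j$,

- (a) $W_2(Y_{y_j},\beta_j)\le\varepsilon$;
- (b) $\|Y_{y_i}-Y_{y_j}\|_P^2\le W_P^2(\beta_i,\beta_j)+\varepsilon$;
- (c) $|y_i-y_j|\le\Lambda^2W_2(\beta_i,\beta_j)+\varepsilon$.

These conditions involve only the data, $k$ and $\Lambda$. For finite $J$, the following procedure replaces whitening. Assign an index $j(a)\in J$ to each vertex $a$ of $Q$, and an index $o$ to its center. For each such assignment, perform three steps.

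1. Choose $P\in\mathcal C$ minimizing
$$\Gamma(P)=\frac1{2^k}\sum_a\int|x|_P^2\,d\beta_{j(a)}-\int|x|_P^2\,d\beta_o-\frac1{2\cdot4^k}\sum_{a,b}W_P^2(\beta_{j(a)},\beta_{j(b)}).$$
2. Put $g(i,j)=\frac12\big(W_P^2(\beta_{j(0)},\beta_i)+W_P^2(\beta_{j(0)},\beta_j)-W_P^2(\beta_i,\beta_j)\big)$. For each $j$, solve
$$\sum_{l=1}^kg(j(e_m),j(e_l))\,x_l=g(j(e_m),j),\qquad m=1,\dots,k,$$
and let $y_j$ be the point of $Q$ nearest to $x$. If the system is singular, put $y_j=0$.
3. Each coupling $(Y_0,Y_{e_1},\dots,Y_{e_k})$ of $\beta_{j(0)},\beta_{j(e_1)},\dots,\beta_{j(e_k)}$ defines an affine family. Choose one that gives an $\varepsilon$-fit with the least $\varepsilon$.

Return the best fit over all assignments.

**Theorem 3** *Let the data satisfy (3) for a $\Lambda$-bounded $\eta$-model, with $\eta\le1$ and $0<\delta\le1$. There is a constant $C$, depending only on $k$ and $\Lambda$, with the following properties.*

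1. *For every affine bijection $L:Q\to K$, the points $L^{-1}\omega_j$ belong to a $C(\sqrt\eta+\delta)$-fit.*
2. *For every $\varepsilon$-fit there is an affine bijection $L:Q\to K$ with*
$$\sup_j|\omega_j-Ly_j|\le C(\varepsilon+\sqrt\eta+\delta).$$
3. *For finite $J$, the procedure returns a $C(\sqrt\eta+\delta)$-fit.*

An affine bijection between boxes permutes the coordinates and changes each by a scale and a shift. The procedure therefore recovers each individual source with error $O(\sqrt\eta+\delta)$.

*Proof* Part 2 is Proposition 2. Put $\epsilon=\sqrt\eta+\delta$ and $y_j^*=L^{-1}\omega_j$. Apply Lemma 1 to $\mathcal E$ on $K$, with the origin moved to the center of $K$. This gives an affine family $X_\omega$, and we put $Z_y=AX_{Ly}$. Then $W_2(Z_{y_j^*},\beta_j)=O(\epsilon)$. Define
$$D_P(y,z)=\|Z_y-Z_z\|_P^2-W_P^2(Z_y,Z_z)\ge0.$$
For $P^*=(AA^T)^{-1}\in\mathcal C$, both terms equal $|Ly-Lz|^2+O(\epsilon)$, so $D_{P^*}=O(\epsilon)$ on $Q\times Q$. Also,
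$$|y_i^*-y_j^*|\le\Lambda|\omega_i-\omega_j|\le\Lambda^2W_2(\beta_i,\beta_j)+O(\epsilon).$$
This proves part 1.

For part 3, every output is an $O(1)$-fit, so we may assume that $\epsilon$ is small. Consider an assignment for which $y^*_{j(a)}=a+O(\epsilon)$ and $y_o^*$ is within $O(\epsilon)$ of the center. The variance identity for the vectors $Z_a$ gives, uniformly on $\mathcal C$,
$$\Gamma(P)=\frac1{2\cdot4^k}\sum_{a,b}D_P(a,b)+O(\epsilon).$$
Comparison with $P^*$ shows that the minimizer has $D_P(a,b)=O(\epsilon)$ for all vertices $a,b$. By (10), $D_P$ is convex in each variable, so $D_P=O(\epsilon)$ on $Q\times Q$.

It follows that $g(i,j)=(y_i^*)^THy_j^*+O(\epsilon)$, where $u^THu=\|Z_u-Z_0\|_P^2$. The eigenvalues of $H$ lie between positive constants, so the second step gives $y_j=y_j^*+O(\epsilon)$. By gluing, one of the couplings in the third step is within $O(\epsilon)$ of $(Z_0,Z_{e_1},\dots,Z_{e_k})$ in $L^2$. It gives an $O(\epsilon)$-fit. □

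**Remark 1** The function $\Gamma$ is convex, because $W_P^2$ is an infimum of linear functions of $P$. It is an optimality gap of the kind used in inverse optimal transport [14], with the cost of the unobserved couplings read off from second moments. For fixed $\varepsilon$, the third step is a convex feasibility problem in the law of the coupling, and it is a linear program for point-clouds. There are $|J|^{2^k+1}$ assignments, which is polynomial only for fixed $k$.

**Corollary 1** *Suppose that two $\Lambda$-bounded $\eta$-models with $k$ sources and $\eta\le1$ satisfy $A_\sharp\mathcal E(S)=A'_\sharp\mathcal E'(S')$ almost surely. Then there is a signed permutation matrix $U$ with $|S-US'|\le C(k,\Lambda)\sqrt\eta$ almost surely.*

*Proof* Let $J$ be the set of pairs in $K\times K'$ that give the same observation. Its projections are dense, so (3) holds for both models and every $\delta>0$. Apply part 1 of Theorem 3 to the second model and part 2 to the first. There are finitely many affine bijections between two boxes, so we may let $\delta\to0$. We obtain $S_i=\lambda_iS'_{\pi(i)}+b_i+O(\sqrt\eta)$ for a permutation $\pi$. Comparing means and standard deviations gives $b_i=O(\sqrt\eta)$ and $|\lambda_i|=1+O(\sqrt\eta)$. □

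## 4 Examples

### 4.1 Isometric case

Euclidean ICA needs no assumption on the supports of the sources. Theorem 1 does need one.

**Example 2** For $\omega\in\mathbb R^2$ with $|\omega|<2$, let $\mathcal E(\omega)$ be uniform on the two points $\pm(2,\omega_1,\omega_2)$. The vectors $(2,\omega)$ have pairwise positive inner products, so $\mathcal E$ is isometric. Let $S$ be uniform on $\{\pm1\}^2$ and put $S'=(S_1,S_1S_2)$, which is again a source vector.

Let $A=\operatorname{diag}(\frac12,1,1)$, and let $A'$ be $A$ followed by the exchange of the first two coordinates. Since $(S_1,1,S_1S_2)=S_1\cdot(1,S_1,S_2)$, we have $A_\sharp\mathcal E(S)=A'_\sharp\mathcal E(S')$. However, $S'$ is not a linear function of $S$.

The next example shows that a single source can determine $AA^T$ in any dimension.

**Example 3** Let $\psi(x)=\lambda\sqrt{c^2+|x|^2}$ and $\mathcal E(\omega)=(\mathrm{id}+\omega\nabla\psi)_\sharp\mathcal N(0,c^2I)$. Choose $\lambda$, which depends only on $n$, so that $\nabla\psi$ has unit $L^2$ norm for this Gaussian. For $|\omega|<c/\lambda$ these measures are related by increasing radial maps, so $\mathcal E$ is isometric. Take $c>\sqrt3\lambda$ and a uniform source.

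For nonzero orthogonal vectors $u,v$, the function $\partial_u\partial_v\psi$ does not vanish identically. Hence there is no splitting, and the last claim of Theorem 2 applies.

Lemma 3 requires two crossings of the geodesics, and one is not enough.

**Example 4** Consider the uniform measures on
$$(3,-3),\ (-1,-4),\ (-2,7)\qquad\text{and}\qquad(7,-2),\ (-3,3),\ (-4,-1).$$
For small $\theta>0$, the unique optimal matching for $\operatorname{diag}(1,\theta)$ sorts by the first coordinate. For $\operatorname{diag}(\theta,1)$ it sorts by the second, and the two matchings differ. Yet the first geodesic at time $1/3$ and the second at time $2/3$ are both uniform on $\frac13(13,-8)$, $\frac13(-5,-5)$, $\frac13(-8,13)$.

### 4.2 Almost isometric case

The square root in Theorem 3 and Corollary 1 cannot be improved. We use a measure-preserving twist, in the spirit of [8].

**Example 5** Let $S$ be uniform on $K=[-\sqrt3,\sqrt3]^2$. Let $\Theta$ rotate the circle of radius $r$ about the origin by the angle $\tau\max(1-r,0)$. Then $S'=\Theta(S)$ is uniform on $K$, and $h=\sup|\Theta\omega-\omega|$ can be any small positive number. In $\mathbb R^2\times\mathbb R^2$, put $A(u,v)=(u+v,v)$ and
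$$\mathcal E(\omega)=\mathcal N\big((\omega,\Theta\omega-\omega),I\big),\qquad\mathcal E'(y)=\mathcal N\big((y,y-\Theta^{-1}y),AA^T\big).$$
Both maps satisfy (2) on $\mathbb R^2$ with $\eta=4h^2$, and $A_\sharp\mathcal E(S)=\mathcal E'(S')$.

Suppose an affine map $L$ is within $d$ of $\Theta$ on $K$. Then $L$ is within $d$ of the identity at the corners, and hence on all of $K$. Therefore $d\ge h/2=\sqrt\eta/4$.

**Remark 2** If both matrices in Corollary 1 are orthogonal, the error is linear in $\eta$. For an independent copy $(\tilde S,\tilde S')$ of $(S,S')$, double centering of (2) gives $|\langle S,\tilde S\rangle-\langle S',\tilde S'\rangle|\le4\eta$. Multiplying by $\tilde S$ and averaging over the copy gives $|S-\mathbb E[SS'^T]S'|\le4\eta$. Dropping orthogonality thus costs exactly a square root.

## 5 Discussion

Orthogonal mixing cannot be arranged by whitening in Wasserstein space, but identifiability does not depend on it. Without it one needs a condition on the supports of the sources, and the stability exponent falls from $1$ to $1/2$. Our quantitative results cover only bounded sources, and we do not claim that the procedure is practical. We also do not know whether Proposition 1 holds for domains that are not polyhedra.

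## Appendix

The two propositions use Lemmas 1–3, which are proved independently at the end.

**Proposition 1** *Let $K\subseteq\mathbb R^k$ and $K'\subseteq\mathbb R^{k'}$ be closed convex polyhedra with nonempty interiors, possibly unbounded. Let $\mathcal E$ be $W_2$-isometric on an open set containing $K$, and let $\mathcal F$ be $W_G$-isometric on $K'$. If $\mathcal E(K)=\mathcal F(K')$, then $k=k'$ and $\Psi=\mathcal E^{-1}\circ\mathcal F$ is affine. Moreover, there is an affine family with $Y_y\sim\mathcal F(y)$ whose pairs $(Y_y,Y_z)$, $y,z\in K'$, are both $I$-optimal and $G$-optimal.*

*Proof* The map $\Psi$ is a bi-Lipschitz bijection, so $k=k'$. Lemma 1 with $\eta=0$ gives affine families $X_\omega\sim\mathcal E(\omega)$ and $Y_y\sim\mathcal F(y)$, whose pairs are $I$-optimal and $G$-optimal, respectively. Consider the quadratic form $H(u)=\|Y_u-Y_0\|^2$. Since $(Y_y,Y_z)$ is a coupling, $|\Psi y-\Psi z|^2\le H(y-z)$.

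*Step 1: faces are mapped to faces.* By Lemma 2, each compact convex subset of $K'$ has a $\rho>0$ such that, for $y,z$ in it and $t\in[0,1]$,
$$2\rho\,\big|\Psi((1-t)y+tz)-(1-t)\Psi y-t\Psi z\big|\le t(1-t)\big(H(y-z)-|\Psi y-\Psi z|^2\big).\tag{4}$$
The components of $\Psi$ are therefore both semiconvex and semiconcave, and so have Lipschitz gradients [2, Corollary 3.3.8]. Thus $\Psi$ is $C^{1,1}$ up to the boundary on bounded subsets of $K'$. By continuity from the interior, $D\Psi(y)$ is invertible and $|D\Psi(y)u|^2\le H(u)$ for all $y\in K'$ and $u\in\mathbb R^k$.

The derivative $D\Psi(y)$ maps the tangent cone of $K'$ at $y$ into that of $K$ at $\Psi y$. It is also onto. Indeed, if $\Psi y+tv\in K$ for small $t>0$, its preimage $y_t$ satisfies $|y_t-y|=O(t)$, so $(y_t-y)/t\to D\Psi(y)^{-1}v$.

The largest linear subspace of the tangent cone at $y$ has the dimension of the smallest face containing $y$. Hence $\Psi$ preserves this dimension. The relatively open faces are the connected components of its level sets, so $\Psi$ maps faces onto faces of the same dimension.

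*Step 2: lines are translations.* Let $N$ and $N'$ be the spaces of directions of the lines contained in $K$ and $K'$. The minimal faces are translates of these spaces, so they have a common dimension $d$. Write $X^\circ=X-\mathbb EX$.

For $z\in N$, put $V=X_z-X_0$. The optimal pair $(X_{\omega+tz},X_{\omega-tz})$ is at least as correlated as an independent pair. Thus $\|X_\omega^\circ\|^2-t^2\|V^\circ\|^2\ge0$ for all $t$, and $V$ is deterministic; compare [10]. The same argument applies to $Y_u-Y_0$ for $u\in N'$.

*Step 3: edges are geodesics for both metrics.* Fix $y_0$ in a minimal face of $K'$ and put $\omega_0=\Psi y_0$. Suppose that $u\in N'$, or that $[y_0,y_0+u]$ lies in a face of dimension $d+1$. We claim that $(Y_{y_0},Y_{y_0+u})$ is $I$-optimal.

This is clear if the pair is a translation, and in particular if $u\in N'$. Otherwise, Step 1 gives $\Psi(y_0+su)\in\omega_0+\tau(s)v+N$ for a vector $v\notin N$ and a continuous function $\tau\ge0$ with $\tau(0)=0$. By Step 2,
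$$Y^\circ_{y_0+su}\sim X^\circ_{\omega_0+\tau(s)v},\qquad0\le s\le1.$$
The left side traces a nonconstant $W_G$-geodesic, so $\tau$ is injective and hence increasing. Rescale $v$ so that $\tau(1)=1$. Lemma 3(b), applied to the centered pairs, proves the claim.

Consequently $|\Psi(y_0+su)-\omega_0|^2=s^2H(u)$ for $s\in[0,1]$, and so $H(u)-|D\Psi(y_0)u|^2=0$. These vectors $u$ generate the tangent cone at $y_0$, so they span $\mathbb R^k$. A positive semidefinite form that vanishes on a spanning set is zero. Hence $|D\Psi(y_0)u|^2=H(u)$ for all $u$.

*Step 4: propagation.* For $y\in K'$, put $u=y-y_0$, $\psi(s)=\Psi(y_0+su)$ and $f=H(u)-|\psi'|^2\ge0$. Applying (4) to shrinking segments gives $\rho|\psi''|\le f$ almost everywhere on $[0,1]$. Hence $|f'|\le2\rho^{-1}\sqrt{H(u)}\,f$. Since $f(0)=0$, Gronwall's inequality gives $f=0$ and $\psi''=0$.

Thus $\Psi y=\omega_0+D\Psi(y_0)(y-y_0)$. It follows that $|\Psi y-\Psi z|^2=H(y-z)$, which says that $(Y_y,Y_z)$ is $I$-optimal. □

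**Proposition 2** *In the setting of Theorem 3, every $\varepsilon$-fit satisfies $\sup_j|\omega_j-Ly_j|\le C(k,\Lambda)(\varepsilon+\sqrt\eta+\delta)$ for some affine bijection $L:Q\to K$.*

*Proof* Put $\epsilon=\varepsilon+\sqrt\eta+\delta$. All constants depend only on $k$ and $\Lambda$. We may assume that $\epsilon$ is smaller than any given such constant, since otherwise any $L$ works.

Replace $\beta_j$, $Y_y$ and $P$ by $(A^{-1})_\sharp\beta_j$, $A^{-1}Y_y$ and $G=A^TPA$. This preserves (b), and changes (3), (a) and (c) only by constant factors. Let $X_\omega$ be the affine family of Lemma 1 for $\mathcal E$ on $K$, and put $H(u)=\|Y_u-Y_0\|^2$. Condition (b), applied to points $y_j$ near $0,e_1,\dots,e_k$, gives $H(u)=O(|u|^2)$.

*Step 1: approximate changes of parameter.* For $y\in Q$, choose $j$ with $|y_j-y|\le\epsilon$ and put $\Psi y=\omega_j$. For $\omega\in K$, choose $j$ with $|\omega_j-\omega|\le\epsilon$ and put $\Phi\omega=y_j$. By (3), (a) and (b), for $y,z\in Q$,
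$$W_2(Y_y,\mathcal E(\Psi y))=O(\epsilon),\qquad\|Y_y-Y_z\|_G^2\le W_G^2(Y_y,Y_z)+O(\epsilon).\tag{5}$$
By (2), (3), (a) and (c), each of $|\omega_i-\omega_j|$ and $|y_i-y_j|$ is at most a constant times the other, plus $O(\epsilon)$. Hence $\Psi y_j=\omega_j+O(\epsilon)$, the maps $\Psi$ and $\Phi$ are mutually inverse up to $O(\epsilon)$, and
$$C_0^{-1}|y-z|-C_0\epsilon\le|Fy-Fz|\le C_0(|y-z|+\epsilon),\qquad F\in\{\Psi,\Phi\}.\tag{6}$$
Both maps also satisfy
$$F\Big(\frac{y+z}2\Big)=\frac{Fy+Fz}2+O(|y-z|^2+\epsilon).\tag{7}$$
For $\Psi$ this is Lemma 2. For $\Phi$, the case of $\Psi$ shows that $\Psi$ sends both $\frac12(\Phi y+\Phi z)$ and $\Phi(\frac{y+z}2)$ to $\frac{y+z}2+O(|y-z|^2+\epsilon)$. The lower bound in (6) then applies.

*Step 2: vertices and edges.* For $m\in\{0,1\}$, we claim that $\Psi$ sends every point $y$ of an $m$-face $F_0$ of $Q$ to within $O(\epsilon)$ of an $m$-face of $K$.

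Let $R\ge1$ be a constant to be chosen, and assume $\epsilon\le R^{-2}$. Suppose that $m+1$ coordinates of $p=\Psi y$ are at distance at least $R\epsilon$ from the endpoints of their intervals. Consider the cube of vectors $v$ supported in these coordinates with $|v|_\infty\le R\epsilon$. For such $v$ we have $p\pm v\in K$ and $|v|^2\le2\epsilon$.

By (7), the midpoint of $\Phi(p+v)$ and $\Phi(p-v)$ is $y+O(\epsilon)$. Both points lie in $Q$, and the coordinates that are fixed on $F_0$ equal $0$ or $1$. So both points are within $O(\epsilon)$ of $F_0$, with a constant independent of $R$.

Let $\varphi(v)$ be the projection of $\Phi(p+v)$ onto $F_0$. By (6), there is a $C_1$ independent of $R$ with
$$|\varphi(v)-\varphi(v')|\ge C_1^{-1}|v-v'|-C_1\epsilon,\qquad|\varphi(v)-y|\le C_1R\epsilon.$$
A grid of spacing $C_1(C_1+1)\epsilon$ in the cube has at least $(R/(C_1(C_1+1)))^{m+1}$ points. Their images are $\epsilon$-separated in an $m$-dimensional ball of radius $C_1R\epsilon$, which has room for at most $(2C_1R+1)^m$ such points. This is a contradiction for large $R$, and the claim follows.

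Each vertex $a$ of $Q$ thus determines a vertex $La=\Psi a+O(\epsilon)$ of $K$. By (6), $L$ is injective on vertices, and hence bijective.

Let $[a,b]$ be an edge of $Q$, and remove the points within $R'\epsilon$ of its ends. By (6), the images of the remaining points are at distance at least $(R'/C_0-O(1))\epsilon$ from all vertices of $K$. Each lies within $O(\epsilon)$ of an edge, and a step of length $\epsilon$ moves the image by $O(\epsilon)$. Two points on different edges of $K$, both at distance at least $r$ from all vertices, are at least $\min(r,1/\Lambda)$ apart. For a large constant $R'$, the nearby edge therefore never changes.

It follows that $\Psi([a,b])$ lies within $O(\epsilon)$ of a single edge, which must be $[La,Lb]$. So $L$ is an isomorphism of cube graphs, and it extends to an affine bijection $L:Q\to K$.

*Step 3: edge lengths.* Fix an edge $[a,b]$, and put $\tilde X_t=X_{(1-t)La+tLb}$ and $\tilde Y_s=Y_{(1-s)a+sb}$. By Step 2 and (5), each $s\in[0,1]$ has a $t(s)\in[0,1]$ with $W_2(\tilde X_{t(s)},\tilde Y_s)=O(\epsilon)$, and we can take $t(0)=0$ and $t(1)=1$. Their second moments for $I$ and for $G$ are bounded, and so agree up to $O(\epsilon)$.

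By (6), there is a $C_2\ge1$ with $t(s)\le C_2(s+\epsilon)$ and $1-t(s)\le C_2(1-s+\epsilon)$. For $s_1=1/(8C_2)$ and $s_2=1-s_1$, we get $t(s_1)+s_1\le\frac12$ and $t(s_2)+s_2\ge\frac32$.

By Lemma 1, the pair $(\tilde X_0,\tilde X_1)$ has $I$-cost $|La-Lb|^2+O(\epsilon)$, which is within $O(\epsilon)$ of optimal. By (5), the $G$-cost of $(\tilde Y_0,\tilde Y_1)$ is within $O(\epsilon)$ of optimal. Lemma 3(a) therefore applies with $\zeta=O(\epsilon)$, and gives
$$H(b-a)=|Lb-La|^2+O(\epsilon).\tag{8}$$

*Step 4: propagation.* Write $y\in Q$ as the mean $\sum_a\lambda_aa$ of a random vertex with independent coordinates. If $y^{(i)}$ are the coordinates of $y$, then (8) gives
$$\sum_a\lambda_a\big(H(a-y)-|La-Ly|^2\big)=\sum_{i=1}^ky^{(i)}(1-y^{(i)})\big(H(e_i)-|Le_i-L0|^2\big)=O(\epsilon).$$
Apply Lemma 2 to the vectors $Y_a$, the points $La$, $p=\Psi y$ and $\rho=1/\Lambda$. It yields $|\Psi y-Ly|=O(\epsilon)$. Taking $y=y_j$ finishes the proof. □

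The first lemma is a quantitative version of a rigidity argument of Lang and Schroeder for nonnegative curvature [11].

**Lemma 1** *Let $T\subseteq\mathbb R^k$ contain $0$ and $\pm re_1,\dots,\pm re_k$, where $r>0$. Let $\mathcal F:T\to\mathcal P_2(\mathbb R^n)$ satisfy (2) with $W_P$ in place of $W_2$. Then there is an affine family such that, for $\omega,\kappa\in T$,*
$$W_P(X_\omega,\mathcal F(\omega))\le2\sqrt\eta\Big(1+\frac{3|\omega|_1}r\Big),\qquad\Big|\|X_\omega-X_\kappa\|_P^2-|\omega-\kappa|^2\Big|\le\frac{11\eta}{r^2}|\omega-\kappa|_1^2.$$

*Proof* Take $X_0\sim\mathcal F(0)$ and an independent uniform random variable. By disintegration, this probability space carries, for each $\omega\in T$, a $P$-optimal pair $(X_0,X_0+V_\omega)$ with $X_0+V_\omega\sim\mathcal F(\omega)$. Then $\|V_\omega\|_P^2\le|\omega|^2+\eta$ and $\|V_\omega-V_\kappa\|_P^2\ge|\omega-\kappa|^2-\eta$. Hence
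$$\langle V_\omega,V_\kappa\rangle_P\le\langle\omega,\kappa\rangle+\sigma^2,\qquad\sigma^2=\tfrac32\eta.\tag{9}$$
Expanding the square shows that $\|\sum_lc_lV_{\omega_l}\|_P\le\sigma\sum_lc_l$ whenever $c_l\ge0$ and $\sum_lc_l\omega_l=0$. In particular, $N_i=V_{re_i}+V_{-re_i}$ has norm at most $2\sigma$, and
$$\Big\|V_\omega+\sum_{i:\,\omega_i\ne0}\frac{|\omega_i|}rV_{-\operatorname{sgn}(\omega_i)re_i}\Big\|_P\le\sigma\Big(1+\frac{|\omega|_1}r\Big).$$
Define $M$ by $Me_i=V_{re_i}/r$. Substituting $V_{-re_i}=N_i-V_{re_i}$ gives $\|V_\omega-M\omega\|_P\le\sigma(1+3|\omega|_1/r)$. This is the first estimate.

By (9), each of the four numbers $\langle V_{\pm re_i},V_{\pm re_l}\rangle_P-\langle\pm re_i,\pm re_l\rangle$ is at most $\sigma^2$. Their sum is $\langle N_i,N_l\rangle_P\ge-4\sigma^2$. So each has absolute value at most $7\sigma^2\le11\eta$, which gives the second estimate. □

Inequality (10) below is the standard semiconcavity of the squared Wasserstein distance; compare [1, Theorem 7.3.2].

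**Lemma 2** *Let $\bar Z=\sum_l\lambda_lZ_l$ be a finite convex combination of square integrable random vectors. For every $\gamma\in\mathcal P_2(\mathbb R^n)$,*
$$\sum_l\lambda_lW_P^2(Z_l,\gamma)\le W_P^2(\bar Z,\gamma)+\sum_l\lambda_l\|Z_l-\bar Z\|_P^2.\tag{10}$$
*Suppose also that $\mathcal E$ satisfies (2), that $W_2(Z_l,\mathcal E(a_l))\le\epsilon$ and $W_2(\bar Z,\mathcal E(p))\le\epsilon$, and that $\Omega$ contains the closed ball of radius $\rho$ about $p$. Put $\bar a=\sum_l\lambda_la_l$, $D=\max_l|a_l-p|$ and $\theta=\epsilon+\sqrt\eta$. Then*
$$2\rho|p-\bar a|\le\sum_l\lambda_l\big(\|Z_l-\bar Z\|^2-|a_l-\bar a|^2\big)+2\theta(D+2\rho)+\theta^2.$$

*Proof* By gluing, couple $V\sim\gamma$ optimally to $\bar Z$. The right side of (10) equals $\sum_l\lambda_l\|Z_l-V\|_P^2$, which proves (10).

Choose $\kappa$ with $|\kappa-p|=\rho$ and $|\kappa-\bar a|=\rho+|p-\bar a|$, and put $\gamma=\mathcal E(\kappa)$. Then $W_2(\bar Z,\gamma)\le\rho+\theta$ and $W_2^2(Z_l,\gamma)\ge|a_l-\kappa|^2-2\theta(D+\rho)$. Moreover,
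$$\sum_l\lambda_l|a_l-\kappa|^2\ge\sum_l\lambda_l|a_l-\bar a|^2+\rho^2+2\rho|p-\bar a|.$$
Insert these three bounds into (10). □

**Lemma 3** *Let $X_t=(1-t)X_0+tX_1$ and $Y_s=(1-s)Y_0+sY_1$, and let $G$ be positive definite. For $P\in\{I,G\}$, put $c_P=\|X_1-X_0\|_P^2$ and $d_P=\|Y_1-Y_0\|_P^2-c_P$.*

*(a) Let $R\ge1$ and $\zeta\ge0$. Let $(t_1,s_1),(t_2,s_2)\in[0,1]^2$ satisfy $s_i(1-s_i)\ge1/R$ and $|t_1+s_1-t_2-s_2|\ge1/R$. Suppose, for both $P$, that $\|X_0\|_P^2,\|X_1\|_P^2\le R$, that $c_P\ge1/R$, and that*
$$\big|\|X_t\|_P^2-\|Y_s\|_P^2\big|\le\zeta\quad\text{at }(t,s)=(0,0),\ (1,1),\ (t_1,s_1),\ (t_2,s_2).$$
*If $d_I\ge-\zeta$ and $d_G\le\zeta$, then $|d_I|+|d_G|\le96R^4\zeta$.*

*(b) Suppose that $(X_0,X_1)$ is $I$-optimal, $(Y_0,Y_1)$ is $G$-optimal, $X_0\sim Y_0$ and $X_1\sim Y_1$. If $X_t\sim Y_s$ for two distinct pairs $(t,s)\in(0,1)^2$, then both couplings are optimal for both inner products.*

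*Proof* (a) We have $\|X_t\|_P^2=(1-t)\|X_0\|_P^2+t\|X_1\|_P^2-t(1-t)c_P$, and likewise for $Y_s$. Put
$$\ell_P(z)=\|X_1\|_P^2-\|X_0\|_P^2+c_P(z-1),\qquad z_i=t_i+s_i.$$
Subtracting the two identities gives
$$\big|(t_i-s_i)\,\ell_P(z_i)+d_P\,s_i(1-s_i)\big|\le2\zeta.\tag{11}$$

Let $E=|d_I|+|d_G|$. We may assume $E>8R\zeta$. Since $c_P\le4R$ and $|\ell_P(z_i)|\le5R$, (11) gives $E\le10R^2|t_i-s_i|+4R\zeta$. Hence $|t_i-s_i|\ge E/(20R^2)$.

Eliminate $s_i(1-s_i)$ between the cases $P=I$ and $P=G$ of (11). This gives
$$|t_i-s_i|\,\big|d_I\ell_G(z_i)-d_G\ell_I(z_i)\big|\le2\zeta E.$$
The affine function $d_I\ell_G-d_G\ell_I$ is therefore at most $40R^2\zeta$ in absolute value at $z_1$ and $z_2$. So its slope is at most $80R^3\zeta$. By the sign conditions, the slope also satisfies
$$d_Ic_G-d_Gc_I\ge(|d_I|-2\zeta)c_G+(|d_G|-2\zeta)c_I\ge E/R-16R\zeta.$$
This proves (a).

(b) The case $c_I=0$ is trivial. Otherwise, optimality gives $d_I\ge0\ge d_G$. If $z_1\ne z_2$, apply (a) with $\zeta=0$ and large $R$. If $z_1=z_2=z$, then $s_1\ne s_2$, and (11) with $\zeta=0$ becomes
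$$\Big(\frac z{s_i}-\frac{2-z}{1-s_i}\Big)\ell_P(z)=-d_P,\qquad i=1,2.$$
The bracket is strictly decreasing in $s_i$, so $\ell_P(z)=d_P=0$. In both cases $d_I=d_G=0$, as required. □

In the situation of (b), the two curves are $W_2$-geodesics with the same endpoints and a common interior point. They therefore coincide [1, Lemma 7.2.1]. This is the crossing statement of the Introduction.
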